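# Capacity at Depth: An Exact Minimax Law for Deep Yat Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of one kernel layer is controlled by its Gram norm. What is the capacity of a stack in which every layer is trained? We determine it to leading order, with the exact constant, for Yat networks of any fixed depth and of unrestricted width and input dimension. Under layerwise Gram-norm budgets, the minimax regression risk is asymptotic to $\sigma\mathfrak B/(2\sqrt n)$, and the fat-shattering dimension is asymptotic to $\mathfrak B^2/\gamma^2$. The constant $\mathfrak B$ is the largest weighted gradient of the map that follows the first layer. Learning all later layers therefore costs nothing at leading order. The proof uses orthogonal symmetry to cover the network class by a small family of tangent models. This cover also gives a width-free margin bound that is polynomial in depth and observed Jacobian norms. A $2\times2$ matrix recursion determines $\mathfrak B$ and locates the exact budget at which it becomes doubly exponential in depth. The capacity law also holds for Gaussian, inverse-multiquadric, and polynomial kernels.

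## 1 Introduction

Bouhsine [1] introduced the Yat kernel

$$k(x,y)=\frac{(x^\top y+b)^2}{|x-y|^2+\varepsilon},\qquad b\ge0,\ \varepsilon>0,$$

as a hidden unit whose layers have a computable reproducing kernel Hilbert space (RKHS) norm. That paper describes a deep stack in two ways. The pullback RKHS of a trained prefix is exact, but it depends on the training data. An ambient Sobolev space is fixed in advance, but its norm bound depends on dimension and is doubly exponential in depth. A capacity theory between these descriptions is left open. We develop one by answering three questions.

The first question is what should replace the ambient space. In unrestricted dimension, a single RKHS can already fail at depth two. We show that on any sample, about $\exp(\gamma^{-4/3})$ affine tangent models approximate every network to accuracy $\gamma$. One kernel ball can have entropy of order $\gamma^{-2}$. Selecting a tangent model is therefore cheaper than fitting it.

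The second question is what the capacity is. Write a network as $h\circ T_1$, where $T_1$ is the first layer and the *head* $h$ comprises the others. We prove

$$\text{minimax risk}\sim\frac{\sigma\mathfrak B}{2\sqrt n},\qquad \operatorname{fat}_\gamma\sim\frac{\mathfrak B^2}{\gamma^2},\qquad \mathfrak B=\sup_{h}\sup_z\,w(|z|)\,|\nabla h(z)|,$$

with an explicit weight $w$ determined by the first layer. We know of no earlier determination of either constant for a nonlinear deep class of unrestricted width with all layers trained.

The third question is how depth enters. It enters through the gain $|\nabla h|$, which can be optimized exactly for the Yat kernel.

**Contributions.**

1. *Symmetry gives a finite atlas.* Few tangent models cover the class, and the layer-local bounds add up to a margin bound for the whole network (Section 2).
2. *Capacity has an exact constant.* Our main result determines the minimax risk and the fat-shattering dimension to leading order (Section 3).
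3. *Depth has a sharp threshold.* We identify the budgets for which the constant is doubly exponential, and its growth rate (Section 4).

## 2 What Symmetry Removes: A Finite Atlas

**Notation.** Let $E=\ell^2$, which contains every $\mathbb R^N$ as a coordinate subspace. Inputs lie in $\mathcal X=\{x\in E:|x|\le R\}$, with $R>0$. We consider any nonconstant kernel

$$k(x,y)=p(x^\top y)\,q(|x-y|^2),\qquad q(t)=\int_{[0,\infty)}e^{-st}\,\mu(ds).$$

Here $p$ is a polynomial with nonnegative coefficients, and $\mu$ is a finite positive measure with all moments finite. The Yat kernel has $p(t)=(t+b)^2$ and $\mu(ds)=e^{-\varepsilon s}ds$. Let $\mathcal H$ be the RKHS of $k$ on $E$, and put $\phi(z)=k(\cdot,z)$.

A layer is a map $z\mapsto W\phi(z)$, where $W:\mathcal H\to E$ has finite Hilbert–Schmidt norm $\|W\|$. For a finite layer $\sum_j\alpha_jk(v_j,\cdot)$, this is the Gram norm:

$$\|W\|^2=\sum_{j,j'}(\alpha_j^\top\alpha_{j'})\,k(v_j,v_{j'}).$$

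A network $\theta=(W_1,\dots,W_L)$, with $L\ge2$ and scalar-valued $W_L$, computes

$$z_0=x,\qquad z_\ell=\nu_\ell z_{\ell-1}+W_\ell\phi(z_{\ell-1}),\qquad f_\theta(x)=z_L. \tag{1}$$

The skip weights $\nu_\ell\in[0,1]$ are fixed, and the first and last layers have no skip term. Given budgets $B_\ell>0$, we call $\theta$ *admissible* if $\|W_\ell\|\le B_\ell$ for all $\ell$. Parameters carry the Hilbert direct-sum norm, and $\nabla f_\theta(x)$ is the parameter gradient.

An orthogonal map $U$ of $E$ induces an orthogonal map $\pi_U$ of $\mathcal H$ with $\pi_U\phi(z)=\phi(Uz)$. The *rotation* of $\theta$ by $U$ is

$$(UW_1,\ UW_2\pi_U^{-1},\ \dots,\ UW_{L-1}\pi_U^{-1},\ W_L\pi_U^{-1}).$$

It rotates all hidden states and leaves $f_\theta$ unchanged.

Let $A\ge\max\{L,R,B_1,\dots,B_L\}$. We say that $\theta$ is *$A$-stable at $x$* if the hidden states and the Jacobians $J_{m,\ell}=\partial z_m/\partial z_\ell$, $1\le\ell\le m\le L$, all have norm at most $A$. We write $\operatorname{poly}(A)$ for $CA^C$, where $C$ depends only on $k$ and may change between occurrences.

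**Theorem 1 (Tangent atlas).** *Let $\Theta$ be a rotation-invariant set of admissible parameters. Let $x_1,\dots,x_n\in\mathcal X$ and $0<\gamma\le1$. One can choose a rotation $\theta^*$ of each $\theta\in\Theta$ and partition $\Theta$ into at most*

$$\exp\!\big(\operatorname{poly}(A)\,\gamma^{-4/3}\log^2(en/\gamma)\big)$$

*cells, each with a base point $\theta^\circ\in\Theta$ and an offset $a\in\mathbb R^n$, with the following property. If some member of a cell is $A$-stable at $x_i$, then every member $\theta$ satisfies*

$$\big|f_\theta(x_i)-a_i-\langle\nabla f_{\theta^\circ}(x_i),\theta^*\rangle\big|\le\gamma, \tag{2}$$

$$\|\nabla f_{\theta^*}(x_i)-\nabla f_{\theta^\circ}(x_i)\|\le\gamma^{1/3},\qquad |(W_1^*-W_1^\circ)\phi(x_i)|\le\gamma^{1/3}. \tag{3}$$

The networks need not be close to an initialization, or to each other, in parameter norm.

For a first consequence, fix numbers $S_\ell>0$. Call $x$ *regular* for $\theta$ if $\theta$ is $A$-stable at $x$ and $\|\nabla_{W_\ell}f_\theta(x)\|\le S_\ell$ for every $\ell$.

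**Corollary 1 (Layer-local bounds add).** *Put $\Gamma=\sum_\ell B_\ell S_\ell$, and fix $\gamma,\alpha\in(0,1]$. Let $\mathsf P_n$ be the empirical law of $n$ independent draws from a law $\mathsf P$ on $\mathcal X\times\{\pm1\}$. With probability at least $1-\alpha$, every admissible $\theta$ satisfies*

$$\begin{aligned}\mathsf P\{yf_\theta(x)\le0\}\le{}&4\,\mathsf P_n\{yf_\theta(x)\le\gamma\text{ or }x\text{ is not regular}\}\\&+\frac Cn\left(\frac{\Gamma^2\log(en)}{\gamma^2}+\frac{\operatorname{poly}(A)\log^2(en/\gamma)}{\gamma^{4/3}}+\log\frac1\alpha\right),\end{aligned}$$

*where $C$ is an absolute constant.*

For the Yat kernel,

$$\|\nabla_{W_\ell}f_\theta(x)\|=\|J_{L,\ell}\|\,\frac{|z_{\ell-1}|^2+b}{\sqrt\varepsilon}.$$

Thus $\Gamma$ sums the layer-local constants of [1], each weighted by its backpropagated gradient. Regularity is checked only on the training sample.

The atlas cannot in general be replaced by one space.

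**Proposition 1 (No ambient RKHS).** *Take the Yat kernel with $b>0$, and let $L=2$. If $B_1$ is large enough in terms of $b,\varepsilon,R$, then no ball of an RKHS with bounded diagonal on $\mathcal X$ contains all admissible networks.*

Appendix B proves these three statements.

## 3 What the First Layer Costs: The Exact Capacity Law

Let $\mathcal G$ be any nonempty set of admissible tuples $(W_2,\dots,W_L)$. Each tuple defines a head $h:z_1\mapsto z_L$. Put

$$\mathcal F=\{x\mapsto h(W_1\phi(x)):\ h\in\mathcal G,\ \|W_1\|\le B_1\}.$$

We measure capacity in two ways. First, let $Y_i=f(X_i)+\sigma\zeta_i$, where $\sigma>0$ and all $X_i\sim\mathsf P$ and $\zeta_i\sim\mathcal N(0,1)$ are independent. The minimax risk from $n$ observations is

$$\mathcal R_n=\inf_{\hat f}\ \sup_{\mathsf P\text{ on }\mathcal X}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_{L^2(\mathsf P)}^2 .$$

Second, $\operatorname{fat}_\gamma$ is the largest $n$ for which there are points $x_i\in\mathcal X$ and thresholds $t_i$ with this property: for each $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ has $\xi_i(f(x_i)-t_i)\ge\gamma$ for all $i$.

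The answer involves three constants:

$$K=p(R^2)q(0),\qquad c_0=p(0)q(2R^2)<K,\qquad \rho=B_1\sqrt K.$$

For the Yat kernel, $K=(R^2+b)^2/\varepsilon$ and $c_0=b^2/(2R^2+\varepsilon)$. Define

$$w(r)=\begin{cases}\sqrt{(B_1^2-r^2/c_0)(K-c_0)},&0\le r<\rho c_0/K,\\[2pt] \rho-r,&\rho c_0/K\le r\le\rho,\end{cases}$$

$$\mathfrak B=\sup_{h\in\mathcal G}\ \sup_{|z|\le\rho}\ w(|z|)\,|\nabla h(z)|.$$

When $c_0=0$, the inner supremum is the Bloch seminorm $\sup_z(\rho-|z|)|\nabla h(z)|$.

**Theorem 2 (Exact capacity law).** *For every depth $L\ge2$, all budgets, and every nonempty $\mathcal G$,*

$$\lim_{n\to\infty}\sqrt n\,\mathcal R_n=\frac{\sigma\mathfrak B}{2},\qquad\qquad \lim_{\gamma\to0}\gamma^2\operatorname{fat}_\gamma=\mathfrak B^2.$$

The weight reflects how the first layer divides its budget. One part moves the inputs to a point $z$ where the head is steep. The remainder distinguishes the inputs from one another. The constant $c_0$ accounts for a radial feature that even orthogonal inputs share.

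**Corollary 2 (Later layers are free at leading order).** *Each limit in Theorem 2 is the supremum, over $h\in\mathcal G$, of the corresponding limit when the head is known to be $h$. If every head is $S$-Lipschitz on $\{|z|\le\rho\}$, then*

$$\mathfrak B\le SB_1\sqrt{K-c_0},$$

*whatever the depth and the later budgets.*

Appendix C gives the proofs. The lower bounds use finite first layers, and finite heads are dense among admissible heads. Restricting the full budget class to finite networks therefore changes neither limit.

## 4 What Depth Adds: Gain and a Sharp Threshold

Now take the Yat kernel, no skip connections, and all admissible heads. Write $\mathfrak B_L$ for the resulting constant. For a positive semidefinite $2\times2$ matrix $Q$, put $a=Q_{11}+b$ and

$$\mathcal K(Q)=\frac1\varepsilon\begin{pmatrix}a^2&2aQ_{12}\\2aQ_{12}&2Q_{12}^2+2a(1+a/\varepsilon)Q_{22}\end{pmatrix}.$$

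**Theorem 3 (Recursion and depth threshold).**

*(i) The constant $\mathfrak B_L$ is the supremum of $w\big(\sqrt{(Q_1)_{11}}\big)\sqrt{(Q_L)_{22}}$ over sequences satisfying*

$$Q_1\succeq0,\qquad (Q_1)_{11}\le\rho^2,\qquad (Q_1)_{22}=1,$$

$$Q_\ell=\mathcal K(Q_{\ell-1})^{1/2}X_\ell\,\mathcal K(Q_{\ell-1})^{1/2},\qquad X_\ell\succeq0,\quad\operatorname{tr}X_\ell\le B_\ell^2\qquad(2\le\ell\le L).$$

*(ii) Suppose all $B_\ell=B$. Let $u_0=BR/\sqrt\varepsilon$ and $u_{\ell+1}=u_\ell^2+B^2b/\varepsilon$. Then $g=\lim_\ell2^{-\ell}\log_+u_\ell$ exists, and*

$$\lim_{L\to\infty}2^{-L}\log_+\mathfrak B_L=2g.$$

*Moreover, $g=0$ exactly when*

$$4B^2b\le\varepsilon\qquad\text{and}\qquad 2BR\le\sqrt\varepsilon+\sqrt{\varepsilon-4B^2b}. \tag{4}$$

*In that case $\mathfrak B_L$ grows at most exponentially in $L$.*

At depth two, for example,

$$\mathfrak B_2=\frac{B_2}{\varepsilon}\max_{0\le r\le\rho}w(r)\sqrt{2(r^2+b)^2+\varepsilon(4r^2+2b)}.$$

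When (4) fails, doubly exponential growth is a property of the class itself. It persists after outputs are rescaled to $[-1,1]$, because the largest output is only $\exp((g+o(1))2^L)$. Appendix D contains the proof.

## 5 Conclusion and Discussion

A deep Yat class is approximated by a small family of affine kernel models. Choosing among them has lower-order cost, and fitting one has a cost that we can compute exactly. At leading order, the first layer supplies the degrees of freedom and the later layers supply gain.

Theorem 2 is asymptotic at fixed depth and budgets, and we give no convergence rate for it. Corollary 1 is the finite-sample statement; we do not claim that its exponent $4/3$ is optimal. The worst-case input laws in the proof have dimension of order $\sqrt n$. The estimator is not computationally efficient, and architecture (1) omits attention and normalization. Whether a practical training procedure attains the constant $\sigma\mathfrak B/2$ remains open.

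---

**Appendix guide.** Appendix A contains background and related work. Appendices B, C, and D prove the results of Sections 2, 3, and 4, respectively.

## A Background, Notation, and Related Work

### A.1 Preliminaries

We write $a\otimes\psi$ for the operator $\psi'\mapsto\langle\psi,\psi'\rangle a$, and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. All parameter spaces are separable. The choices defining our estimators can be restricted to countable dense sets at an arbitrarily small loss, so we do not discuss measurability further.

**Lemma 1 (Smooth features).** *The map $\phi$ is smooth, and $\|D^j\phi(z)\|\le C_j(1+|z|)^{\deg p}$.*

*Proof.* The kernel $e^{-|x-y|^2/2}$ has the smooth feature map

$$z\mapsto e^{-|z|^2/2}\bigoplus_{j\ge0}\frac{z^{\otimes j}}{\sqrt{j!}}.$$

By translation invariance, the norms of its derivatives do not depend on $z$. Rescaling gives a feature map for $e^{-s|x-y|^2}$ whose $j$th derivative is $O(s^{j/2})$. The direct integral of these maps against $\mu$ has bounded derivatives of every order, by dominated convergence. Tensoring with the polynomial feature map of $p$ gives a feature map for $k$, and $\phi$ is an isometric image of it. ∎

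### A.2 An external result

Let $\operatorname{Rad}_n$ denote Rademacher complexity maximized over samples of size $n$. We use [16, Theorem 1] for squared loss, in the following form. If a class $\mathcal D$ is uniformly bounded, then with probability at least $1-1/n$ over an independent sample from $\mathsf P$, every $g\in\mathcal D$ satisfies

$$\|g\|_{L^2(\mathsf P)}\le\|g\|_n+C\Big(\operatorname{Rad}_n(\mathcal D)\log^{3/2}n+\sqrt{\log n/n}\Big). \tag{5}$$

Here $C$ depends only on the uniform bound.

### A.3 Related work

**Compositions of kernel spaces.** Maurer's chain rule [2] applies to multilayer kernel machines with finite intermediate dimensions. Neural Hilbert ladders [3] and Gaussian kernel ladders [4] have width-free complexity bounds of order $n^{-1/2}$, with layer scales entering multiplicatively. These works do not identify a leading constant.

**Norm-based bounds.** For coordinatewise activations, the bounds of [5, 6] contain products of layer norms. Wei and Ma [7] use observed Jacobians instead, and our stability condition follows their idea. Their Frobenius-norm bound retains a factor of the square root of the width. Shamir [8] obtains a width-free bound under Frobenius and operator-norm constraints, with entropy of order $\gamma^{-4}$. The first stage of our atlas has the same count, but we need it only at scale $\gamma^{1/3}$. These results concern a different architecture and are not formally comparable with ours. Some structure in the head is necessary: Magen and Shamir [9] show that one Lipschitz head can give fat-shattering dimension exponential in $\gamma^{-2}$.

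**Exact constants.** Pinsker [10] found the asymptotic minimax risk over ellipsoids, and [11] does so for a single inner-product kernel in large dimension. Our Gaussian prior and linear shrinkage follow this tradition. The new step is the reduction of a deep nonconvex class to ellipsoids of the correct size.

**Proof techniques.** Lemma 3 is a quantitative form of the orbit compactness argument of Regts and Schrijver [12], which builds on Frieze–Kannan and Lovász–Szegedy weak regularity. Lemma 4 uses matrix multiplicative updates [13]. Covers built from mistake bounds appear in [14], and splitting a Gaussian observation for aggregation appears in [15]. Proposition 1 uses a standard factorization-norm argument; compare [17].

## B What Symmetry Removes: Proofs

### B.1 A weak seminorm controls derivatives

Fix the sample. For a parameter increment $\Delta$, define

$$[\Delta]=\max\Big\{\max_i|\Delta_1\phi(x_i)|,\ \ \max_{\ell\ge2}\ \max_{0\le j\le2}\ \sup_{|z|\le2A}\|\Delta_\ell D^j\phi(z)\|\Big\}.$$

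This seminorm is rotation invariant, and Lemma 1 gives $[\Delta]\le\operatorname{poly}(A)\|\Delta\|$.

**Lemma 2 (Derivatives and stability).** *Let $\theta,\theta'$ be admissible.*

*(i) If $\theta$ is $2A$-stable at $x_i$, then for $1\le j\le3$,*

$$|D^j_\theta f_\theta(x_i)(\Delta^1,\dots,\Delta^j)|\le\operatorname{poly}(A)\,[\Delta^1]\cdots[\Delta^j].$$

*(ii) If $\theta$ is $A$-stable at $x_i$ and $[\theta'-\theta]\le1/\operatorname{poly}(A)$, then $\theta'$ is $2A$-stable at $x_i$.*

*Proof.* (i) For nonempty $I\subseteq\{1,\dots,j\}$, let $\partial_I$ differentiate in the directions indexed by $I$. Differentiating (1) and solving the resulting linear recursion gives

$$\partial_Iz_m=\sum_{\ell\le m}J_{m,\ell}\,r_{\ell,I}.$$

The term $r_{\ell,I}$ is a sum of boundedly many expressions of two kinds:

- $W_\ell D^s\phi(z_{\ell-1})(\partial_{I_1}z_{\ell-1},\dots,\partial_{I_s}z_{\ell-1})$, where $s\ge2$ and $I_1,\dots,I_s$ partition $I$;
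- $\Delta^t_\ell D^s\phi(z_{\ell-1})(\partial_{I_1}z_{\ell-1},\dots,\partial_{I_s}z_{\ell-1})$, where $t\in I$, $0\le s\le2$, and $I_1,\dots,I_s$ partition $I\setminus\{t\}$.

For $\ell=1$, only the terms $\Delta_1^t\phi(x_i)$ survive. Induction on $|I|$ bounds first $r_{\ell,I}$, and then $\partial_Iz_m$, by $\operatorname{poly}(A)\prod_{t\in I}[\Delta^t]$.

(ii) Move from $\theta$ in the direction $\Delta=\theta'-\theta$. While the network is $2A$-stable, the preceding argument gives $|\dot z_\ell|\le\operatorname{poly}(A)[\Delta]$. The same bound holds for

$$\dot J_{m,\ell}=\sum_{\ell<s\le m}J_{m,s}\big(\Delta_sD\phi(z_{s-1})+W_sD^2\phi(z_{s-1})(\dot z_{s-1},\cdot)\big)J_{s-1,\ell}.$$

If these bounds are less than $A$, no state or Jacobian can reach norm $2A$ along the segment. ∎

### B.2 Compression up to rotation

**Lemma 3 (Coarse cells).** *Let $0<\delta\le1$. There are an integer $N\le\operatorname{poly}(A)\delta^{-6}$, rotations $\theta\mapsto\theta^*$, and a partition of $\Theta$ into at most*

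$$\exp\big(\operatorname{poly}(A)\,\delta^{-4}\log(en/\delta)\big)$$

*cells, such that*

$$[\theta^*-\theta'^*]\le2\delta\ \text{ within each cell},\qquad[\theta^*-\Pi\theta^*]\le\delta^3.$$

*Here $\Pi$ projects the outputs of $W_1,\dots,W_{L-1}$ onto $\mathbb R^N$.*

*Proof.* The seminorm is the supremum of the linear *tests*

$$\Delta\mapsto\langle a,\Delta_1\phi(x_i)\rangle,\qquad\Delta\mapsto\langle a,\Delta_\ell D^j\phi(z)(v_1,\dots,v_j)\rangle,$$

where $\ell\ge2$, $j\le2$, $|z|\le2A$, and $|a|,|v_1|,|v_2|\le1$. For $\ell=L$, the coefficient $a$ is a scalar. Apart from $x_i$, a test involves at most four vectors of $E$. Its Riesz representer has norm at most $\kappa=\operatorname{poly}(A)$ and is $\kappa$-Lipschitz in these vectors. Rotating the representer amounts to rotating these vectors.

We build an approximation $\hat\theta$, starting from zero. It is always a combination of representers whose vectors lie in the current space $\mathbb R^d$, starting from $d=0$. Given a threshold $\eta$, repeat the following steps while $[\theta-\hat\theta]>\eta$.

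1. Choose a test whose value on $\theta-\hat\theta$ exceeds $\eta$.
2. Rotate $\theta$ and the test by a map that fixes $\mathbb R^d$ pointwise and moves the test vectors into $\mathbb R^{d+4}$. This rotation fixes $\hat\theta$. Increase $d$ by four.
3. Round the test to fixed nets of mesh $\eta/\operatorname{poly}(A)$, keeping its value above $\eta/2$.
4. Add $\eta/(2\kappa^2)$ times the rounded representer to $\hat\theta$.

Each repetition decreases $\|\theta-\hat\theta\|^2$ by at least $\eta^2/(4\kappa^2)$. This quantity starts at no more than $A^3$, which also justifies the mesh in step 3. The procedure therefore stops within $\operatorname{poly}(A)\eta^{-2}$ repetitions.

Run it first with $\eta=\delta$, and group parameters by the resulting $\hat\theta$. Each rounded test has at most $3Ln(\operatorname{poly}(A)/\delta)^{4d}$ possibilities, with $d\le\operatorname{poly}(A)\delta^{-2}$. This gives the cell count.

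Then continue with $\eta=\delta^3$, and let $\theta^*$ be the final rotation. The additional rotations fix the first approximation, so $\theta^*$ remains within $\delta$ of it. The final approximation satisfies $\Pi\hat\theta=\hat\theta$ for a common $N\le\operatorname{poly}(A)\delta^{-6}$. Hence

$$[(I-\Pi)\theta^*]=[(I-\Pi)(\theta^*-\hat\theta)]\le\delta^3.\qquad∎$$

### B.3 Encoding the quadratic term

**Lemma 4 (Quadratic forms).** *Let $M_1,\dots,M_n$ be symmetric $D\times D$ matrices of operator norm at most one, and let $s,\alpha>0$. The set*

$$\{(v^\top M_iv)_{i\le n}:\ |v|\le1,\ \max_i|M_iv|\le s\}$$

*has an $\ell^\infty$ cover of radius $\alpha$ whose logarithmic size is at most*

$$4(\alpha^{-1}+s^2\alpha^{-2})\log(D+1)\log(2n+1).$$

*Proof.* Add one coordinate, on which the $M_i$ vanish, to make $v$ a unit vector. Start from the matrix $Z=0$, and write $\Omega=e^Z/\operatorname{tr}e^Z$. Whenever some index $i$ and sign $\xi$ satisfy

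$$\xi\big(v^\top M_iv-\operatorname{tr}\Omega M_i\big)>\alpha,$$

add $\log(I+\eta\xi M_i)$ to $Z$, where $\eta=\min\{1/2,\alpha/(2s^2)\}$.

The potential $\log\operatorname{tr}e^Z-v^\top Zv$ is nonnegative and starts at $\log(D+1)$. By the Golden–Thompson inequality, an update increases its first term by at most $\eta\xi\operatorname{tr}\Omega M_i$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the update increases $v^\top Zv$ by at least $\eta\xi v^\top M_iv-\eta^2s^2$.

The potential thus drops by at least $\eta\alpha/2$. There are at most $4(\alpha^{-1}+s^2\alpha^{-2})\log(D+1)$ updates. Their indices and signs determine the final vector $(\operatorname{tr}\Omega M_i)_i$, which has the required accuracy. ∎

### B.4 Proof of Theorem 1

Apply Lemma 3 with $\delta=\gamma^{1/3}/\operatorname{poly}(A)$, taking the polynomial sufficiently large. In each coarse cell, choose one rotated member as $\theta^\circ$. Consider only indices $i$ at which some member is $A$-stable.

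The convex hull of all $\theta^*$ and $\Pi\theta^*$ from the cell has seminorm diameter at most $4\delta$. By Lemma 2(ii), all its points are $2A$-stable at $x_i$, so Lemma 2(i) applies throughout it. The second-derivative bound and the definition of the seminorm give (3).

*Taylor expansion.* Put $\Delta=\Pi(\theta^*-\theta^\circ)$, so that $[\Delta]\le2\delta$. Let $H_i$ be the Hessian at $\Pi\theta^\circ$ of the restriction of $\theta\mapsto f_\theta(x_i)$ to the range of $\Pi$. Expand $f_{\Pi\theta^*}$ about $\Pi\theta^\circ$ to second order. Removing $\Pi$ from the function values and the linear term costs $\operatorname{poly}(A)\delta^3$. Thus

$$f_\theta(x_i)=f_{\theta^\circ}(x_i)+\langle\nabla f_{\theta^\circ}(x_i),\theta^*-\theta^\circ\rangle+\tfrac12\langle\Delta,H_i\Delta\rangle+O(\operatorname{poly}(A)\delta^3).$$

Our choice of $\delta$ makes the remainder at most $\gamma/2$.

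*The quadratic term.* Lemma 2(i) gives

$$\|H_i\|_{\rm op}\le\operatorname{poly}(A),\qquad\|H_i\Delta\|\le\operatorname{poly}(A)\,\delta.$$

On the range of $\Pi$, all hidden states and their derivatives lie in $\mathbb R^N$. The recursion in Lemma 2 therefore shows that $H_i\Delta'=0$ whenever every $\Delta'_\ell\phi(z_{\ell-1})$ and every $\Delta'_\ell D\phi(z_{\ell-1})|_{\mathbb R^N}$ vanishes. These are at most $LN(N+1)$ linear conditions. So the ranges of the $H_i$ span a space of dimension $D\le nLN(N+1)$.

Project $\Delta$ onto this space, normalize, and apply Lemma 4 with $s\le\operatorname{poly}(A)\delta$ and $\alpha=\gamma/\operatorname{poly}(A)$. This splits the cell into parts on which every $\langle\Delta,H_i\Delta\rangle$ is within $\gamma$ of a constant. The logarithm of the number of parts is at most $\operatorname{poly}(A)\gamma^{-4/3}\log^2(en/\gamma)$.

Absorbing the constants into $a_i$ proves (2). The coarse cell count obeys the same bound, since $\delta^{-4}=\operatorname{poly}(A)\gamma^{-4/3}$. ∎

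### B.5 Proof of Corollary 1

**Lemma 5 (Cover at regular points).** *For any $n$ inputs and $0<\gamma\le1$, there is a set $\mathcal C\subset(\mathbb R\cup\{*\})^n$ with*

$$\log|\mathcal C|\le C\Gamma^2\gamma^{-2}\log(en)+\operatorname{poly}(A)\gamma^{-4/3}\log^2(en/\gamma)$$

*and the following property. Every admissible $\theta$ has a $c\in\mathcal C$ such that $c_i\ne*$ at its regular points, and $|c_i-f_\theta(x_i)|\le2\gamma$ whenever $c_i\ne*$.*

*Proof.* In each cell of Theorem 1, put $*$ at the indices that are regular for no member. At the other indices, (3) bounds the $\ell$th block of $\nabla f_{\theta^\circ}(x_i)$ by $S_\ell'=S_\ell+\gamma^{1/3}$.

Multiply block $\ell$ of $\theta^*$ by $\sqrt{S'_\ell/B_\ell}$, and divide the gradient block by the same factor. The linear term in (2) becomes $\langle g_i,v\rangle$, where

$$\|g_i\|^2,\ \|v\|^2\le\Gamma':=\sum_\ell B_\ell S'_\ell\le\Gamma+A^2\gamma^{1/3}.$$

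Starting from $\hat v=0$, add $\pm\gamma g_i/\Gamma'$ to $\hat v$ whenever $\pm\langle g_i,v-\hat v\rangle>\gamma$. Each update decreases $\|v-\hat v\|^2$ by at least $\gamma^2/\Gamma'$. There are thus at most $(2n+1)^{\Gamma'^2/\gamma^2}$ final vectors per cell. ∎

To prove the corollary, let $\mathcal N$ bound the size of this cover for $2n$ inputs and accuracy $\gamma/2$. Put $u=36\log(2\mathcal N/\alpha)/n$. Suppose some $\theta$ has population error exceeding $u$ plus four times the empirical frequency in the corollary. Since $nu\ge8$, Chebyshev's inequality shows that an independent second sample exhibits at least half this error with probability at least $1/2$.

Build the cover on the unordered double sample, and let $c$ represent $\theta$. The set

$$\{i:c_i=*\text{ or }y_ic_i\le\gamma/2\}$$

contains every misclassified point. Each of its points is irregular or has margin at most $\gamma$. Its counts $m,m'$ in the two samples therefore satisfy $m'\ge2m+nu/2$. It follows that $m'-m\ge(m+m')/3$ and $m+m'\ge nu/2$.

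Under independent swaps of paired observations, Hoeffding's inequality bounds the probability of this event for a fixed set by $e^{-nu/36}$. The total failure probability is at most $2\mathcal Ne^{-nu/36}=\alpha$. ∎

### B.6 Proof of Proposition 1

For $\xi,\omega\in\{\pm1\}^d$, take the input $x_\xi=R\xi/\sqrt d$ and the center $v_\omega=2b\omega/(R\sqrt d)$. With $t=\xi^\top\omega/d$, the one-atom layer $\alpha k(v_\omega,\cdot)$ has value

$$T(t)=\frac{\alpha b^2(2t+1)^2}{R^2+4b^2/R^2+\varepsilon-4bt}.$$

Its Gram norm does not depend on $d$ or $\omega$. The function $T$ is holomorphic and nonconstant on the unit disc, and it vanishes at $-1/2$. By the open mapping theorem, it takes the value $i\sqrt\varepsilon$ in that disc once $\alpha$ is large. Fix such an $\alpha$, and let $B_1$ be large enough to admit this layer.

Use a small positive multiple of $k(0,\cdot)$ as the head. The resulting network satisfies

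$$f_\omega(x_\xi)=\psi(t),\qquad \psi=\frac{c}{T^2+\varepsilon},\qquad c>0.$$

The function $\psi$ is analytic on $[-1,1]$ and has a pole in the open unit disc. Hence $\sum_j|\psi^{(j)}(0)|/j!=\infty$.

Suppose $f_\omega(x)=\langle f_\omega,\Phi(x)\rangle$ in some RKHS, with $\|f_\omega\|\le M$ and $\|\Phi(x)\|\le\kappa$. Let $\hat\psi(I)$ be the Walsh coefficients of $\xi\mapsto\psi(\sum_i\xi_i/d)$. Taking Walsh coefficients in $\omega$ and $\xi$ gives $\hat\psi(I)=\langle\hat f(I),\hat\Phi(I)\rangle$. Cauchy–Schwarz and Parseval then give $\sum_I|\hat\psi(I)|\le M\kappa$.

For $|I|=j$, the coefficient $\hat\psi(I)$ is an averaged $j$th central difference. By the law of large numbers, $d^j\hat\psi(I)\to\psi^{(j)}(0)$ as $d\to\infty$. Summing over the $\binom dj$ sets of each size yields $\sum_j|\psi^{(j)}(0)|/j!\le M\kappa$, a contradiction. ∎

## C What the First Layer Costs: Proofs

In this appendix, $C$ may depend on $k,R,L$, and the budgets. By Lemma 1, we can fix $A$ so that every admissible network is $A$-stable throughout $\mathcal X$. We may close $\mathcal G$ under rotations, since this changes neither $\mathcal F$ nor $\mathfrak B$. Theorem 1 is applied to the parameter set of $\mathcal F$.

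We use the variational formula

$$w(r)^2=\max\{(B_1^2-v^2)(K-c):\ 0\le v\le B_1,\ c_0\le c\le K,\ v\sqrt c\ge r\}. \tag{6}$$

It is immediate for $r=0$. For $r>0$, the concave function $c\mapsto(B_1^2-r^2/c)(K-c)$ is maximized on $[c_0,K]$ at $c=\max\{c_0,rK/\rho\}$, which gives the definition of $w$.

Formula (6) shows that $w$ is nonincreasing, with $w(0)=B_1\sqrt{K-c_0}$. Corollary 2 therefore follows from Theorem 2 and the definition of $\mathfrak B$.

### C.1 Reduction to ellipsoids

A *$\tau$-ellipsoid* is a set

$$\{(\langle g_i,\Delta\rangle)_{i\le n}:\|\Delta\|\le1\},\qquad\text{where }\ \frac1n\sum_i\|g_i\|^2\le\tau^2$$

and the $g_i$ lie in a Hilbert space. The sum of a $\tau$-ellipsoid and a $\tau'$-ellipsoid lies in a $(\tau+\tau')$-ellipsoid. To see this, use the vectors $(g_i/\sqrt t,\,g_i'/\sqrt{1-t})$ with $t=\tau/(\tau+\tau')$.

**Proposition 2 (Shape of a cell).** *For every $\eta>0$ there are $D_\eta<\infty$ and $\gamma_\eta>0$, independent of the sample and its size, with the following property. If $\gamma\le\gamma_\eta$, the value vectors of each cell in Theorem 1 lie within $\ell^\infty$ distance $\gamma$ of a set*

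$$a+M+\mathcal E.$$

*Here $M\subseteq\mathbb R^n$ is a subspace of dimension at most $D_\eta$, and $\mathcal E$ is a $(\mathfrak B+\eta)$-ellipsoid.*

*Proof.* It suffices to obtain a $(\mathfrak B+C\eta)$-ellipsoid when $\gamma\le\eta^3\le1$. Let $h$ be the head of $\theta^\circ$. Put $z_i=W_1^\circ\phi(x_i)$ and $J_i=\nabla h(z_i)$. Then

$$\nabla f_{\theta^\circ}(x_i)=(J_i\otimes\phi(x_i),\ \Psi_i),$$

where $\Psi_i$ is the gradient in the later layers. By Lemma 1, both $J_i$ and $\Psi_i$ are bounded, $C$-Lipschitz functions of $z_i$.

*Step 1: group the inputs.* The operator $W_1^\circ$ has at most $B_1^2/\eta^2$ singular values above $\eta$. All $z_i$ therefore lie within $\eta\sqrt K$ of a radius-$\rho$ ball of that dimension. So the indices split into groups on which the $z_i$ have diameter at most $C\eta$, with the number of groups bounded independently of the sample. Let $\tilde J_i,\tilde\Psi_i$ be the values of $J,\Psi$ at a representative of the group of $i$.

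*Step 2: separate the shared features.* As $j\to\infty$, the bounded sequence $\phi(Re_j)$ converges pointwise, hence weakly, to

$$u(y)=p(0)\,q(R^2+|y|^2).$$

Thus $u\in\mathcal H$ and $\|u\|^2=\lim_ju(Re_j)=c_0$. Also $u\ge c_0$ on $\mathcal X$.

Let $V$ be spanned by $u$ and the eigenvectors of $n^{-1}\sum_i\phi(x_i)\otimes\phi(x_i)$ with eigenvalue above $\eta^2$. Then $\dim V\le1+K/\eta^2$. The orthogonal projection $P$ onto $V$ satisfies

$$c_i:=\|P\phi(x_i)\|^2\in[c_0,K],\qquad\frac1n\sum_i|WP^\perp\phi(x_i)|^2\le\eta^2\|W\|^2. \tag{7}$$

*Step 3: split the linear term.* Write $\theta^*=(W,\vartheta)$, where $W$ is the first layer. The linear term in (2) is the sum of

$$\begin{aligned}&\langle\tilde J_i,WP\phi(x_i)\rangle+\langle\tilde\Psi_i,\vartheta\rangle,\\ &\langle J_i-\tilde J_i,WP\phi(x_i)\rangle+\langle\Psi_i-\tilde\Psi_i,\vartheta\rangle,\\ &\langle J_i,WP^\perp\phi(x_i)\rangle.\end{aligned}$$

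On each group, the first line is an affine function of $P\phi(x_i)$. It therefore lies in a subspace $M$ of bounded dimension. The second line lies in a $C\eta$-ellipsoid. The third lies in the ellipsoid generated by

$$g_i=\beta\,J_i\otimes P^\perp\phi(x_i),\qquad\beta=\sup_{\text{cell}}\|WP^\perp\|.$$

*Step 4: measure the last ellipsoid.* Choose a member whose rotated first layer $W^\dagger$ has $\|W^\dagger P^\perp\|\ge\beta-\eta$. Put $v=\|W^\dagger P\|$ and $y_i=W^\dagger P\phi(x_i)$. Since $|y_i|\le v\sqrt{c_i}$, formula (6) gives

$$\|W^\dagger P^\perp\|^2\,\|P^\perp\phi(x_i)\|^2\le(B_1^2-v^2)(K-c_i)\le w(|y_i|)^2.$$

Consequently,

$$\|g_i\|\le w(|y_i|)\,|\nabla h(z_i)|+C\eta\le\mathfrak B+C|y_i-z_i|+C\eta.$$

By (3) and (7), the root mean square of $|y_i-z_i|$ is at most $C\eta$. Adding the two ellipsoids completes the proof. ∎

### C.2 Lower bounds in Theorem 2

These are trivial if $\mathfrak B=0$, so assume $\mathfrak B>0$.

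**Lemma 6 (A Euclidean ball of values).** *Let $0<\beta<\mathfrak B$. There are $a\in\mathbb R$ and $\eta_0>0$ such that, for all large $m$, the value vectors of $\mathcal F$ on some $m$ inputs include*

$$a\mathbf 1+\mathcal V_m,\qquad\mathcal V_m=\{v\in\mathbb R^m:|v|\le\beta,\ |v|_\infty\le\eta_0\}.$$

*Proof.* By (6), choose $h\in\mathcal G$, $z\in E$, and $c\in(c_0,K)$ such that

$$\beta^2<|\nabla h(z)|^2(B_1^2-|z|^2/c)(K-c).$$

Choose $\beta'>\beta/|\nabla h(z)|$ with $|z|^2/c+\beta'^2/(K-c)<B_1^2$.

By continuity, some $s\in[0,R^2]$ satisfies $p(s)q(2R^2-2s)=c$. The inputs

$$x_j=\sqrt s\,e_{m+1}+\sqrt{R^2-s}\,e_j,\qquad1\le j\le m,$$

have kernel matrix $(K-c)I+c\mathbf1\mathbf1^\top$.

Let $e$ be the unit vector along $\nabla h(z)$. If $\eta_0$ is small, the inverse function theorem gives, for every $v\in\mathcal V_m$, a vector $t$ with $|t|\le\beta'$ and $h(z+t_je)=h(z)+v_j$ for all $j$.

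Let $\bar t$ be the mean of the $t_j$. The kernel interpolant of $x_j\mapsto z+t_je$ is a finite layer with squared norm

$$\frac{m|z+\bar te|^2}{K-c+mc}+\frac{|t-\bar t\mathbf1|^2}{K-c}\le\frac{(|z|+\beta'/\sqrt m)^2}{c}+\frac{\beta'^2}{K-c}.$$

This is less than $B_1^2$ for large $m$. ∎

*Shattering.* For small $\gamma$, take $m=\lfloor\beta^2/\gamma^2\rfloor$. Then $\mathcal V_m$ contains $\{\pm\gamma\}^m$. Letting $\beta\uparrow\mathfrak B$ gives $\liminf\gamma^2\operatorname{fat}_\gamma\ge\mathfrak B^2$.

*Risk.* Take $m=\lceil\beta\sqrt n/\sigma\rceil$, and let $\mathsf P$ be uniform on the $m$ inputs. For $0<\eta<1$, give the $v_j$ independent $\mathcal N(0,s^2)$ priors with $s^2=(1-\eta)\beta^2/m$. Let $N_j$ count the observations at $x_j$. By Jensen's inequality, the Bayes risk for the loss $|\hat v-v|^2/m$ is

$$\mathbb E\big(s^{-2}+N_1\sigma^{-2}\big)^{-1}\ge\Big(s^{-2}+\frac n{m\sigma^2}\Big)^{-1}\ge(1-\eta-o(1))\frac{\sigma\beta}{2\sqrt n}.$$

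An estimator may be projected onto the convex set $\mathcal V_m$ without increasing its risk there. The prior probability of $v\notin\mathcal V_m$ is exponentially small in $m$. By Cauchy–Schwarz, so is this event's contribution to the Bayes risk of a projected estimator. The same lower bound therefore holds for $\mathcal R_n$. Let $\eta\downarrow0$ and $\beta\uparrow\mathfrak B$.

### C.3 Upper bound on the fat-shattering dimension

Fix $0<\eta<1/4$, and put

$$\tau=\mathfrak B+\eta,\qquad\gamma'=(1-2\eta)\gamma,\qquad n=\big\lceil(1+\eta)(\tau^2+\eta^2)/\gamma'^2\big\rceil.$$

Suppose $n$ points are $\gamma$-shattered with thresholds $t_i$. Apply Proposition 2 at accuracy $\eta\gamma$. As $\gamma\to0$, there are $e^{o(n)}$ cells.

The class is uniformly bounded, so the relevant $M$-components in a cell have Euclidean diameter $O(\sqrt n)$. Replace them by an $\eta\gamma$-net, which has size polynomial in $n$. Every sign vector is now realized with margin $\gamma'$ by one of $e^{o(n)}$ translates $a+\mathcal E$ of $\tau$-ellipsoids.

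We show that each translate realizes only an exponentially small fraction of sign vectors. Append a coordinate equal to $\eta$ to each generator $g_i$. This enlarges the ellipsoid and gives

$$\|g_i\|\ge\eta,\qquad\sum_i\|g_i\|^2\le n(\tau^2+\eta^2).$$

Draw $\xi$ uniformly. Starting from $\hat\Delta_0=0$, let $\hat\Delta_i$ be the projection of $\hat\Delta_{i-1}$ onto the half-space

$$\{\Delta:\xi_i(a_i-t_i+\langle g_i,\Delta\rangle)\ge\gamma'\}.$$

Put $d_i=a_i-t_i+\langle g_i,\hat\Delta_{i-1}\rangle$ and

$$Z_i=\frac{\min\{(\gamma'-\xi_id_i)_+,\,2\gamma'\}^2}{\|g_i\|^2}.$$

If $\xi$ is realized, some point of norm at most one lies in all the half-spaces. Step $i$ decreases the squared distance to that point by at least $Z_i$. Hence $\sum_iZ_i\le1$.

On the other hand, $d_i$ depends only on the earlier signs. Checking $|d_i|\le\gamma'$ and $|d_i|>\gamma'$ separately shows that

$$\mathbb E[Z_i\mid\xi_1,\dots,\xi_{i-1}]\ge\gamma'^2/\|g_i\|^2.$$

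By Cauchy–Schwarz, these bounds sum to at least $n\gamma'^2/(\tau^2+\eta^2)\ge1+\eta$. Also $0\le Z_i\le4\gamma'^2/\eta^2=O(1/n)$. The Azuma–Hoeffding inequality gives $\Pr(\sum_iZ_i\le1)\le e^{-cn}$, with $c>0$ independent of $\gamma$.

For small $\gamma$, the $e^{o(n)}$ translates cannot realize every sign vector. Thus $\operatorname{fat}_\gamma<n$. Letting $\eta\downarrow0$ proves $\limsup\gamma^2\operatorname{fat}_\gamma\le\mathfrak B^2$.

### C.4 Upper bound on the minimax risk

Fix $\eta>0$ and put $\tau=\mathfrak B+\eta$. Condition on the inputs, and let $\mathbf f\in\mathbb R^n$ be the true value vector. Apply Proposition 2 with $\gamma=n^{-3/10}$. The number $\mathcal N$ of cells and the accuracy satisfy

$$\log\mathcal N=O(n^{2/5}\log^2n)=o(\sqrt n),\qquad\gamma\sqrt n=o(n^{1/4}).$$

All estimates below are uniform in the inputs and in $f$.

Draw an independent standard Gaussian vector $\zeta'$. The vectors $Y'=Y+\eta\sigma\zeta'$ and $Y''=Y-\sigma\zeta'/\eta$ are independent and have mean $\mathbf f$. The noise variance of $Y'$ is $\sigma'^2=(1+\eta^2)\sigma^2$.

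*Step 1: fit each cell.* Let $G$ be the Gram matrix of the generators of $\mathcal E$, multiplied on both sides by the projection onto $M^\perp$. Then $\operatorname{tr}G\le n\tau^2$. Use the estimate $a+\Lambda(Y'-a)$, where

$$\Lambda=P_M+G(G+\lambda)^{-1},\qquad\lambda=\sigma'\tau\sqrt n.$$

Suppose the cell contains $f$. Since $\lambda\sqrt t/(t+\lambda)\le\sqrt\lambda/2$ for $t\ge0$, the bias has norm at most $\sqrt\lambda/2+\gamma\sqrt n$. Since $t^2/(t+\lambda)^2\le t/(4\lambda)$, the total variance is at most $\sigma'^2(D_\eta+n\tau^2/(4\lambda))$. The expected squared error is therefore at most

$$(1+o(1))\,\sigma'\tau\sqrt n/2. \tag{8}$$

*Step 2: turn each fit into a function.* Define

$$\mathcal T=\{f_{\theta'}+\langle\nabla f_{\theta^\circ},\Delta\rangle:\ \theta',\theta^\circ\text{ admissible},\ \|\Delta_\ell\|\le2B_\ell\}.$$

Take $\theta'$ to be a fixed member of the cell and $\theta^\circ$ its base point. As $\Delta$ varies, the value vectors form a compact convex set. By (2), every member of the cell is within $2\gamma\sqrt n$ of this set.

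Project the estimate onto this set. If the cell contains $f$, the error increases by at most $2\gamma\sqrt n$, so (8) remains valid. Each cell now supplies a candidate in $\mathcal T$.

*Step 3: select a cell.* Let $\hat f$ be the candidate whose value vector is closest to $Y''$. Let $\hat d$ be its Euclidean distance from $\mathbf f$. Let $d_*$ be the corresponding distance for a cell containing $f$.

Let $Z$ be the largest absolute component of $Y''-\mathbf f$ along the unit vectors from $\mathbf f$ to the candidates. The selection rule gives

$$\hat d^2\le d_*^2+2Z(\hat d+d_*),\qquad\text{hence}\qquad\hat d\le d_*+2Z.$$

By independence and the Gaussian maximal inequality, $\mathbb EZ^2=O(\log(2\mathcal N))=o(\sqrt n)$. Therefore

$$\mathbb E\|\hat f-f\|_n^2\le(1+o(1))\frac{\sigma'\tau}{2\sqrt n}. \tag{9}$$

*Step 4: pass to population risk.* Let $\mathcal F^+$ consist of all networks with budgets $2B_\ell$. For suitable constants, every input is regular for every such network. Lemma 5 and Dudley's entropy integral give

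$$\operatorname{Rad}_n(\mathcal F^+)\le Cn^{-1/2}\log^2n.$$

For $0<t\le1/2$, the parameters $\theta^\circ\pm t\Delta$ obey the doubled budgets, and uniformly on $\mathcal X$,

$$\langle\nabla f_{\theta^\circ},\Delta\rangle=\frac{f_{\theta^\circ+t\Delta}-f_{\theta^\circ-t\Delta}}{2t}+O(t^2).$$

Taking $t=n^{-1/6}$ gives $\operatorname{Rad}_n(\mathcal T-\mathcal F)\le Cn^{-1/3}\log^2n$.

The class $\mathcal T-\mathcal F$ is uniformly bounded. By (5), with probability at least $1-1/n$,

$$\|\hat f-f\|_{L^2(\mathsf P)}\le\|\hat f-f\|_n+o(n^{-1/4}).$$

The exceptional event contributes $O(1/n)$ to the risk. Together with (9), this gives $\limsup\sqrt n\,\mathcal R_n\le\sigma'\tau/2$. Averaging $\hat f$ over $\zeta'$ removes the randomization without increasing the risk. Letting $\eta\downarrow0$ completes the proof of Theorem 2. ∎

## D What Depth Adds: Proofs

### D.1 Proof of Theorem 3(i)

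Let $Q$ be the Gram matrix of a state $z$ and a tangent vector $v$. Differentiating the Yat kernel on the diagonal shows that $\mathcal K(Q)$ is the Gram matrix of $\phi(z)$ and $D\phi(z)v$. The operator with these two columns can be written as $U\mathcal K(Q)^{1/2}$, with $U:\mathbb R^2\to\mathcal H$ an isometry.

After a layer $W$, the state and tangent have Gram matrix

$$\mathcal K(Q)^{1/2}X\,\mathcal K(Q)^{1/2},\qquad X=U^*W^*WU,\qquad\operatorname{tr}X\le\|W\|^2.$$

Conversely, every $X\succeq0$ is realized by $W=X^{1/2}U^*$, which has $\|W\|^2=\operatorname{tr}X$. In the last layer, the largest possible value of $(Q_L)_{22}$ is $B_L^2\mathcal K(Q_{L-1})_{22}$, and a scalar output attains it.

Starting from a unit tangent at $z_1$, the quantity $\sqrt{(Q_L)_{22}}$ is the absolute directional derivative of the head. Taking suprema proves (i). ∎

### D.2 Proof of Theorem 3(ii)

Put $r_\ell=\sqrt\varepsilon\,u_\ell/B$. Then $r_0=R$ and $r_\ell=B(r_{\ell-1}^2+b)/\sqrt\varepsilon$, so $r_\ell$ is the largest possible norm of $z_\ell$.

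*The threshold.* We have

$$u_{\ell+1}\ge u_\ell^2,\qquad1+u_{\ell+1}\le(1+B^2b/\varepsilon)(1+u_\ell)^2.$$

Hence $2^{-\ell}\log_+u_\ell$ increases to a finite limit $g=g(B)$. This limit is lower semicontinuous in $B$, as a supremum of continuous functions.

Condition (4) says that $u\mapsto u^2+B^2b/\varepsilon$ has a real fixed point and that $u_0$ is at most the largest one. In that case $u_\ell\le1$ for all $\ell$, so $g=0$. Otherwise $u_\ell$ increases to infinity, and $g>0$.

*Upper bound.* The recursion gives

$$(Q_\ell)_{22}\le B^2\mathcal K(Q_{\ell-1})_{22}\le C(1+r_\ell)^2(Q_{\ell-1})_{22},$$

with $C$ independent of the depth. Thus

$$\log\mathfrak B_L\le O(L)+\sum_{\ell\le L}\log_+r_\ell=(2g+o(1))2^L.$$

Under (4), the radii are bounded and this bound is $O(L)$.

*Lower bound.* Suppose $g(B)>0$, and choose $\lambda<1$ with $g(\lambda B)>0$. Take

$$Q_1=\operatorname{diag}(\lambda^2\rho^2,1),\qquad X_\ell=B^2\operatorname{diag}(\lambda^2,1-\lambda^2).$$

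All $Q_\ell$ are then diagonal. The radii $r'_\ell=\sqrt{(Q_\ell)_{11}}$ follow the radius recursion with $\lambda B$ in place of $B$. Moreover,

$$(Q_\ell)_{22}\ge\frac{2(1-\lambda^2)}{\varepsilon}\,(r'_\ell)^2\,(Q_{\ell-1})_{22}.$$

Since $w(\lambda\rho)>0$, we obtain

$$\log\mathfrak B_L\ge\sum_{\ell=2}^L\log r'_\ell-O(L)=(2g(\lambda B)+o(1))2^L.$$

Let $\lambda\uparrow1$ and use lower semicontinuity. ∎
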